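# Reduced spaces that preserve the Perron eigenvalue: classification and application to the two-group neutron diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced basis method for non-symmetric eigenvalue problems in neutronics projects onto a space containing both direct and adjoint snapshots. We ask whether the reduced problem then selects the right eigenvalue at the snapshot parameters. We consider problems $Au=\lambda Bu$ in which $A$ is a nonsingular M-matrix, $B\ge0$, and the eigenvalue of smallest modulus is unique and simple with positive eigenvectors. Among spaces containing a positive vector, we classify those which succeed for every such problem whose two eigenvectors they contain. For $B=I$, they are the aggregation spaces, the planes, and two explicit families of three-dimensional spaces. For general $B$, only the aggregation spaces remain. We also treat prescribed eigenvectors $u,u^*$ on fine grids. For nondegenerate analytic spaces of dimension at least four, the only test space containing $u^*$ that always succeeds is the trial space multiplied by $u^*/u$. Lastly, we give two diffusion cores on which the greedy algorithm never stops.

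## 1. Introduction

Conjungo Taumhas, Dusson, Ehrlacher, Lelièvre and Madiot [2] proposed a reduced basis method for the eigenvalue of smallest modulus of a parametrized non-symmetric problem $A_\mu u_\mu=\lambda_\mu B_\mu u_\mu$, and applied it to core computations in [3]. Their reduced space is spanned by direct and adjoint eigenvectors at greedily selected parameters. One stated purpose of this choice is to recover the reference solution at those parameters [2, Remark 2.6]. The Perron–Frobenius property of the reduced problem is taken as a hypothesis [2, Assumption 2.5].

If the space contains $u_\mu$, then $\lambda_\mu$ is an eigenvalue of the reduced problem. For symmetric definite problems, the min–max principle shows that it is the smallest one. In neutronics, symmetry is replaced by positivity. This leads to our question: *for which spaces does positivity, together with the presence of both eigenvectors, guarantee that the reduced problem selects $\lambda_\mu$?*

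Ritz values of general non-normal matrices are known to behave badly. We refer to [4] for Krylov spaces, to [5] for bounds on the number of unstable Ritz values, and to [12, 13] for stabilized procedures. For positive problems, several sufficient conditions are known:

- The discrete matrices may keep the M-matrix structure [8].
- The orthogonal projector may be nonnegative, which by [7] leads to aggregation.
- The projection may use the scalar product weighted by $u^*/u$, as in on-policy temporal-difference learning [15].

In the last setting, Hutter, Yang-Zhao and Majeed [9] characterize the features that are safe for all chains, without tying the stationary law to the space. The earlier result closest to our question is the inequality $\langle u,Mu^*\rangle\ge\langle u^*,Mu\rangle$ of Fiedler, Johnson, Markham and Neumann [6], for the Perron vectors of a nonnegative matrix $M$. It is essentially the case $B=I$ with the space $\mathrm{Span}\{u,u^*\}$. We know of no previous classification.

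We obtain three results. First, we determine all the spaces with the above guarantee (Theorem 4.1). For $B=I$, one pair of snapshots always succeeds, whereas from dimension four on only aggregation does. We also determine the spaces that exclude spurious eigenvalues in $[0,\lambda)$. Every other space fails on matrices arbitrarily close to symmetric ones. Second, we show that the obstruction persists for prescribed eigenvectors sampled from continuous functions. Under an analyticity assumption, we identify the only Petrov–Galerkin remedy in dimension at least four (Theorems 5.1 and 5.2). Third, we exhibit the failure in the two-group model of [2] (Proposition 6.1).

The first two results concern guarantees that rely on signs and eigenvectors alone. Their counterexamples are dense matrices, and no lower bound on the spectral gap is claimed except in Theorem 4.1(iii). They are compatible with the convergence observed in [2].

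Section 2 sets up the problem, and Section 3 relates it to the ordering of the entries of vectors. Section 4 contains the classification. Prescribed eigenvectors are treated in Section 5, and the two-group equations in Section 6.

## 2. Reduced models for eigenvalue problems of Perron type

Throughout, products, quotients, inequalities and functions of vectors are taken entrywise. We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product and $e_k$ for the canonical basis vectors.

### 2.1 Reference problem

**Definition 2.1.** A pencil $(A,B)$ of real $\mathcal N\times\mathcal N$ matrices is *admissible* if:

- $A$ is a nonsingular M-matrix, that is, $A_{ij}\le0$ for $i\ne j$ and $A^{-1}\ge0$;
- $B\ge0$;
- the pencil has a unique eigenvalue $\lambda$ of smallest modulus, which is positive and simple, and
$$Au=\lambda Bu,\qquad A^Tu^*=\lambda B^Tu^*,\qquad u>0,\quad u^*>0.$$

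We set $\omega=u^*/u$.

This is [2, Assumption 2.1] with positive eigenvectors and the sign pattern of standard finite difference discretizations of multigroup diffusion.

**Remark 2.2.** Suppose that $L$ has negative off-diagonal entries and that $Lu=L^Tu^*=0$ with $u,u^*>0$. For $t>0$, the matrix $I+tL$ is an irreducible nonsingular M-matrix, so its inverse is positive [1, Chapter 6]. By Perron's theorem, $(I+tL,I)$ is admissible with $\lambda=1$. For small $t$, the matrix $I+tL$ is also coercive.

### 2.2 Reduced-order model

Let $\mathcal V\ni u$ and $\mathcal W\ni u^*$ be subspaces of $\mathbb R^{\mathcal N}$ of dimension $N$. A number $z\in\mathbb C$ is a *reduced eigenvalue* if some nonzero $v\in\mathcal V+i\mathcal V$ satisfies
$$w^T(A-zB)v=0\qquad\text{for all }w\in\mathcal W.$$
Unless a test space is mentioned, we take $\mathcal W=\mathcal V$, as in [2].

**Definition 2.3.** The pencil is *reproduced* if $\lambda$ is the only reduced eigenvalue in the disc $|z|\le\lambda$ and is algebraically simple. An admissible pencil is *fitted* to $\mathcal V$ if $u,u^*\in\mathcal V$.

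Reproduction means that [2, Assumption 2.5] holds and that the selected eigenvalue is $\lambda$. It suffices to check geometric simplicity. Indeed, testing a Jordan chain starting at $u$ against $u^*$ would give $\langle u^*,Bu\rangle=0$, which is false.

### 2.3 Three families of reduced spaces

Let $\mathcal V$ contain a positive vector, and let the columns of $\Xi\in\mathbb R^{\mathcal N\times N}$ form a basis of $\mathcal V$. The rows $x_i$ of $\Xi$ are nonzero and generate a pointed cone with nonempty interior. We regard them as *points* of projective space. If two rows define the same point, then every quotient $v/u$ of vectors of $\mathcal V$ takes the same value at both.

The points on extreme rays of the cone are called *vertices*. If $x_i,x_j$ define distinct vertices, then
$$u_i/u_j\ \text{ takes every value in }(0,\infty)\text{ as }u\text{ ranges over the positive vectors of }\mathcal V.\tag{2.1}$$
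Indeed, extreme rays of a polyhedral cone are exposed. Hence some nonnegative $y\in\mathcal V$ has $y_i=0<y_j$, and likewise with $i,j$ exchanged.

We call $\mathcal V$ *simplicial* if it has exactly $N$ vertices. After renumbering the indices and changing the basis, the first $N$ rows of $\Xi$ are then $e_1,\dots,e_N$, and $\Xi\ge0$. We call this the *normal form*. A vector of $\mathcal V$ is determined by its first $N$ entries. These are arbitrary, and the vector is positive exactly when they are.

**Definition 2.4.** A simplicial space is:

- an *aggregation space* if it has no points other than its vertices;
- a *fan* if, in some normal form, all its other points have the form $q+\alpha e_1$ with $\alpha\ge0$, for one fixed $q\ge0$ with $q_1=0$;
- a *pinwheel* if, in some normal form, its other points are exactly
$$(a_1,a_2,a_3,0,\dots,0),\qquad(ta_1,a_2,a_3,0,\dots,0),\qquad(ta_1,ta_2,a_3,0,\dots,0),$$
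with $a_1,a_2,a_3,t>0$ and $t\ne1$.

Aggregation spaces are spanned by nonnegative vectors with disjoint supports. They are fans, and so is every plane containing a positive vector.

## 3. Order criteria

This section gives one sufficient and one necessary condition. Both compare the orderings of the vectors in
$$F=\mathcal V/u\qquad\text{and}\qquad G=\mathcal W/u^*.$$
These two spaces contain the constants.

### 3.1 A sufficient condition

The next lemma is a matrix form of the general relative entropy inequality [10].

**Lemma 3.1.** *Let $(A,B)$ be admissible, and set $v=uf$ and $w=u^*h(f)$. Assume one of the following:*

*(a) $\zeta\in[0,1]$, $f$ is real, and $h:\mathbb R\to\mathbb R$ is continuous and strictly increasing with $h(0)=0$;*

*(b) $|\zeta|\le1$, $f$ is complex, and $h$ is the identity.*

*Then $\operatorname{Re}\,\overline w^{\,T}(A-\zeta\lambda B)v\ge0$, and equality implies $(A-\zeta\lambda B)v=0$.*

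*Proof.* Set $S_{ij}=-u_i^*A_{ij}u_j$ for $i\neq j$, $S_{ii}=0$, and $R_{ij}=\lambda u_i^*B_{ij}u_j$. These numbers are nonnegative. The $i$-th row sum and the $i$-th column sum of $S+R$ both equal $u_i^*A_{ii}u_i$. Therefore
$$u_i^*\big((A-\zeta\lambda B)v\big)_i=\sum_jS_{ij}(f_i-f_j)+\sum_jR_{ij}(f_i-\zeta f_j).\tag{3.1}$$
Let $\Phi(s)=\int_0^sh$ in case (a), and $\Phi(s)=|s|^2/2$ in case (b). Then $\Phi(\zeta t)\le\Phi(t)$. By strict convexity,
$$\operatorname{Re}\,\overline{h(s)}(s-t)\ge\Phi(s)-\Phi(t),$$
with equality only if $s=t$. Multiplying (3.1) by $\overline{h(f_i)}$ and summing gives
$$\operatorname{Re}\,\overline w^{\,T}(A-\zeta\lambda B)v\ge\sum_{i,j}(S_{ij}+R_{ij})\big(\Phi(f_i)-\Phi(f_j)\big)=0.$$
In case of equality, every term on the right of (3.1) vanishes. ∎

We say that the *order property* holds if, for every $f\in F$, there is a continuous strictly increasing $h:\mathbb R\to\mathbb R$ with $h(f)\in G$.

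**Proposition 3.2.** *Let $(A,B)$ be admissible, with $u\in\mathcal V$ and $u^*\in\mathcal W$.*

*(i) If the order property holds, there is no reduced eigenvalue in $[0,\lambda)$, and $\lambda$ is a simple reduced eigenvalue.*

*(ii) If $\mathcal W=\omega\mathcal V$, the pencil is reproduced.*

*Proof.* Let $v=uf$ be a reduced eigenvector for $\zeta\lambda$. In case (i), we take $\zeta\in[0,1]$ and $v$ real, and we subtract a constant from $h$ so that $h(0)=0$. In case (ii), we take $|\zeta|\le1$.

In both cases the vector $w$ of Lemma 3.1 belongs to $\mathcal W+i\mathcal W$, so equality holds in that lemma. Thus $v$ is an eigenvector of the reference problem. This forces $\zeta=1$ and $v\in\mathbb Cu$. ∎

### 3.2 A necessary condition

Let $n=N-1\ge1$. Choose bases $(1,f_1,\dots,f_n)$ of $F$ and $(1,g_1,\dots,g_n)$ of $G$. For a pair of indices $p=(i,j)$, write $f[p]$ for the $i$-th entry of $f$ minus its $j$-th entry. For a list $T=(p_1,\dots,p_n)$ of pairs, set
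$$\Delta(T)=\det\big(f_a[p_b]\big)_{a,b}\ \det\big(g_a[p_b]\big)_{a,b}.$$
Changing the bases multiplies $\Delta$ by a nonzero constant. The following use of the Cauchy–Binet formula is borrowed from injectivity criteria for reaction networks [11].

**Lemma 3.3.** *Let $u\in\mathcal V$ and $u^*\in\mathcal W$ be positive, and suppose that $\Delta$ takes both signs. Then some admissible pencil $(A,I)$ with eigenvectors $u,u^*$ is not reproduced. One can take $A$ coercive and $\operatorname{diag}(\omega)A$ symmetric. If $\mathcal W=\mathcal V$, one can also require a reduced eigenvalue in $(0,\lambda)$.*

*Proof.* Given weights $J_p>0$ on the unordered pairs of distinct indices, define $L$ by
$$\langle u^*g,L(uf)\rangle=\sum_pJ_p\,f[p]\,g[p],\qquad f,g\in\mathbb R^{\mathcal N}.$$
Then $L_{ij}=-J_{ij}/(u_i^*u_j)$ for $i\ne j$. Hence $\operatorname{diag}(\omega)L$ is symmetric, and Remark 2.2 applies. We take $A=I+tL$ with $t$ small.

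Let $E_{ab}=\sum_pJ_p\,g_a[p]\,f_b[p]$. The Cauchy–Binet formula gives
$$\det E=\sum_{|T|=n}\Delta(T)\prod_{p\in T}J_p.$$
Taking $J=1$ on a given $T$ and $J$ small elsewhere shows that $\det E$ takes both signs. It therefore vanishes for some positive weights. For those weights, $\lambda=1$ has two independent reduced eigenvectors.

Now let $\mathcal W=\mathcal V$. In the bases $(u,uf_1,\dots,uf_n)$ and $(u^*,u^*g_1,\dots,u^*g_n)$, the reduced determinant of $L+sI$ equals
$$s\langle u^*,u\rangle\det E+O(s^2)\qquad(s\to0).$$
Its coefficient of $s^N$ is nonzero and independent of $J$. Choose $J$ so that $\det E$ has the opposite sign. The determinant then has a root $s>0$, and $1-ts$ is a reduced eigenvalue. ∎

We shall mostly use the lemma in the following way. Let $T_0$ be a list of $N-2$ pairs. Suppose that the elements of $F$ with zero difference on every pair of $T_0$ form the plane $\mathrm{Span}\{1,f\}$, and that those of $G$ form the plane $\mathrm{Span}\{1,g\}$. Choosing $f_n=f$ and $g_n=g$, we find
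$$\Delta(T_0,p)=c\,f[p]\,g[p]\qquad\text{for every pair }p,\quad\text{with }c\ne0.\tag{3.2}$$

## 4. Classification of the reduced spaces

We now answer the question raised in the introduction.

**Theorem 4.1.** *Let $\mathcal V\subset\mathbb R^{\mathcal N}$ have dimension $N$ and contain a positive vector.*

*(i) No fitted pencil has a reduced eigenvalue in $[0,\lambda)$ if and only if $\mathcal V$ is a fan or a pinwheel. For any other space and any $\varepsilon>0$, there is a counterexample with $B=I$, $A$ coercive, and $|A_{ij}-A_{ji}|\le\varepsilon|A_{ij}|$ for all $i,j$.*

*(ii) Every fitted pencil with $B=I$ is reproduced if and only if $\mathcal V$ is an aggregation space, or $N=2$, or $N=3$ and $\mathcal V$ is a fan or a pinwheel.*

*(iii) Every fitted pencil is reproduced if and only if $\mathcal V$ is an aggregation space. For any other space and any $\delta\in(0,1)$, there is a fitted pencil $(I,B)$ with $B>0$ and $\lambda=1$, whose other eigenvalues have modulus $1/\delta$, and which has a reduced eigenvalue of modulus less than $\delta$.*

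**Remark 4.2.** Let $N\ge4$. By (ii), a space containing $\mathcal V$ that reproduces all its fitted pencils with $B=I$ must be an aggregation space. The smallest such space groups together the proportional rows of $\Xi$. If no two rows are proportional, it is the whole of $\mathbb R^{\mathcal N}$.

### 4.1 Real spurious eigenvalues

We first check the order property for fans and pinwheels. In the next two lemmas, $u$ and $u^*$ are arbitrary positive vectors of $\mathcal V$.

**Lemma 4.3.** *Let $\mathcal V$ be a fan or a pinwheel with $N=3$, and let $v\in\mathcal V\setminus\{0\}$ vanish at two distinct points. Then, for every pair $p$, the numbers $(v/u)[p]$ and $(v/u^*)[p]$ have the same sign, zero included.*

*Proof.* The points lie in the triangle spanned by the vertices. Every line through two of the points joins a vertex to a point of the opposite side. Two distinct lines of this kind meet in the closed triangle.

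Let $p=(k,l)$ and $y=v_kx_l-v_lx_k$. Writing $u=\Xi c$ in normal form, we have
$$(v/u)[p]=\frac{\langle y,c\rangle}{u_ku_l}.$$
If $y\ne0$, it represents the intersection of the line $x_kx_l$ with the distinct line on which $v$ vanishes. Hence $y\ge0$ or $y\le0$. In all cases the sign of $\langle y,c\rangle$ is independent of $c>0$. ∎

**Lemma 4.4.** *Fans and pinwheels have the order property.*

*Proof.* For aggregation spaces, $F=G$. Consider another fan, so that $q\ne0$. At the point $q+\alpha e_1$, a vector $f\in F$ takes the value $(1-t_\alpha)f_1+t_\alpha m(f)$, where
$$m(f)=\frac{\sum_kq_ku_kf_k}{\sum_kq_ku_k},\qquad t_\alpha=\frac{\sum_kq_ku_k}{\alpha u_1+\sum_kq_ku_k}.$$
The same formulas with $u^*$ define $m^*$ and $t^*_\alpha$ for $G$. The existence of $h$ is unaffected by an invertible affine change of $f$. We may thus assume that $f_1=0$ and $m(f)=\sigma\in\{0,1\}$.

Let $h$ be the identity on $(-\infty,0]$. If $\sigma=1$, define $h$ on $[0,1]$ as the increasing homeomorphism $t_\alpha\mapsto t^*_\alpha$. On $[\sigma,\infty)$, set $h(s)=\sigma+\theta(s-\sigma)$.

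The values $f_k$ with $q_k>0$ either all equal $\sigma$, or include values on both sides of $\sigma$. In either case, some $\theta>0$ gives $m^*(h(f))=\sigma$. The element of $G$ with vertex values $h(f_k)$ then equals $\sigma t_\alpha^*=h(\sigma t_\alpha)$ at $q+\alpha e_1$. Hence it is $h(f)$.

Next, consider a pinwheel with $N=3$. The lines $\{f[p]=0\}$, for pairs $p$ of distinct points, cut the plane $F/\mathbb R1$ into pointed sectors. Their boundary rays are generated by vectors $v/u$ as in Lemma 4.3. Up to a constant, any $f\in F$ can therefore be written
$$f=\alpha v/u+\beta v'/u,\qquad\alpha,\beta\ge0,$$
where $(v/u)[p]$ and $(v'/u)[p]$ never have opposite signs. By Lemma 4.3, $g=(\alpha v+\beta v')/u^*$ is ordered exactly as $f$. So $g=h(f)$ for some continuous strictly increasing $h$.

For a pinwheel with $N>3$, choose $h$ in this way on the six points of the first coordinate triangle. The values at the remaining vertices are unconstrained. ∎

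*Proof of Theorem 4.1(i).* Sufficiency follows from Lemma 4.4 and Proposition 3.2(i). For the converse, suppose that for some $\varepsilon>0$ there is no counterexample of the stated kind. We show that $\mathcal V$ is a fan or a pinwheel. We may assume $N\ge3$.

We use lists $T_0$ for which the vector $f=f^u$ in (3.2) depends rationally on $u$, with $g=f^{u^*}$. Each time, some pair $p_0$ will satisfy $f^u[p_0]>0$ for all $u$. Then
$$\text{for every pair }p,\text{ the function }u\mapsto f^u[p]\text{ does not take both signs.}\tag{4.1}$$
Otherwise, it would change sign at an isolated zero on some segment of positive vectors. Choose $u$ and $u^*$ on either side of that zero and close to it. Lemma 3.3 then gives a counterexample with $A_{ji}/A_{ij}=\omega_i/\omega_j$ arbitrarily close to $1$.

*Step 1: $\mathcal V$ is simplicial.* Let $v\in\mathcal V$, $v\ge0$, define a facet of the cone of rows. It vanishes at $N-1$ independent rows. Let $T_0$ join one of these to the others, so that $f^u=v/u$. Take for $p_0$ an index where $v>0$ together with one where $v=0$.

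If $v$ were positive at two distinct vertices $x_i,x_j$, then $v_i/u_i-v_j/u_j$ would take both signs by (2.1). So each facet omits exactly one vertex. Each vertex is omitted by some facet, and is therefore outside the span of the others. Hence the vertices are linearly independent. We now use the normal form.

*Step 2: the line through two distinct non-vertex points $a,b$ contains a vertex.* Let $\emptyset\ne S\subsetneq\{1,\dots,N\}$. Let $T_0$ be the union of spanning trees on $S$ and on its complement. Take $f^u$ equal to $1$ on $S$ and to $0$ at the other vertices, and let $p_0$ go from $S$ to its complement. The difference between the values of $f^u$ at $a$ and $b$ has the sign of
$$\sum_{k\in S,\ l\notin S}(a_kb_l-a_lb_k)\,u_ku_l.$$
Each monomial can be made dominant. By (4.1), the coefficients do not have both signs.

For $(a_k,b_k)\ne(0,0)$, set $r_k=a_k/b_k\in[0,\infty]$. The coefficient of $u_ku_l$ has the sign of $r_k-r_l$. If $r$ took three values, a singleton $S$ carrying a middle value would give both signs. So $r$ takes exactly two values. If each were taken at least twice, a set $S$ with one index of each kind would give both signs.

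Hence one value is taken at a single index $k$. A nontrivial combination of $a$ and $b$ vanishes at all other indices, so $e_k$ lies on the line $ab$.

*Step 3: conclusion.* If the non-vertex points are collinear, Step 2 shows that $\mathcal V$ is a fan. This also holds if there is at most one such point.

Otherwise, take three non-collinear ones, $a,b,c$. The lines $ab$, $bc$, $ca$ each contain a vertex, and no two of them share one. We name these vertices $e_1,e_2,e_3$, in that order. They span the plane $abc$.

A line through $a$ and two of these vertices would contain $e_1$ or $e_3$. It would thus be $ab$ or $ca$, each of which contains only one vertex. So $a_1,a_2,a_3>0$, and likewise for $b$ and $c$. The three collinearities now give, up to positive factors,
$$b=(ta_1,a_2,a_3,0,\dots,0),\qquad c=(ta_1,ta_2,a_3,0,\dots,0),\qquad t>0,\quad t\ne1.$$

It remains to exclude a fourth non-vertex point $y$. It forms a non-collinear triple with two of $a,b,c$. This triple also spans a plane through three vertices, which must be $e_1,e_2,e_3$ because $a,b,c$ have support $\{1,2,3\}$.

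If $y$ lies on $ab$, the line $cy$ contains none of $e_1,e_2,e_3$, contrary to Step 2. The same applies to $bc$ and $ca$. So $y$ lies on none of these lines, and Step 2 forces $e_2\in ay$, $e_3\in by$ and $e_1\in cy$. This means
$$\frac{y_1}{a_1}=\frac{y_3}{a_3},\qquad\frac{y_1}{a_1}=t\,\frac{y_2}{a_2},\qquad\frac{y_2}{a_2}=t\,\frac{y_3}{a_3}.$$
Since $t^2\ne1$, we get $y=0$, which is impossible. Thus $\mathcal V$ is a pinwheel. ∎

### 4.2 Complex spurious eigenvalues

From dimension four on, a second mechanism appears. It is the familiar instability of a negative feedback loop with three stages, the feedback being supplied by the inverse of the Gram matrix.

**Lemma 4.5.** *Let $\Gamma$ be a non-diagonal symmetric positive definite matrix of size $N\ge4$. There is a nilpotent matrix $M\ge0$ such that $\Gamma M$ has an eigenvalue with positive real part.*

*Proof.* A positive diagonal scaling reduces us to $\Gamma_{kk}=1$. Set $\gamma_{kl}=-\Gamma_{kl}$ for $k\ne l$. Choose four indices among which some $\gamma_{kl}$ is nonzero. For any labelling of them by $1,2,3,4$ and any $w_1,w_2,w_3\ge0$, let
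$$M=w_1e_1e_2^T+w_2e_2e_3^T+w_3e_3e_4^T.$$
The nonzero eigenvalues of $\Gamma M$ are those of
$$\begin{pmatrix}-\gamma_{12}&1&-\gamma_{23}\\-\gamma_{13}&-\gamma_{23}&1\\-\gamma_{14}&-\gamma_{24}&-\gamma_{34}\end{pmatrix}\operatorname{diag}(w_1,w_2,w_3).$$
Write the characteristic polynomial of this product as $z^3+c_1z^2+c_2z+c_3$. With $\alpha=\gamma_{13}+\gamma_{12}\gamma_{23}$ and $\beta=\gamma_{24}+\gamma_{23}\gamma_{34}$,
$$c_1=w_1\gamma_{12}+w_2\gamma_{23}+w_3\gamma_{34},\qquad c_2=w_2(w_1\alpha+w_3\beta)+w_1w_3(\gamma_{12}\gamma_{34}-\gamma_{14}\gamma_{23}).$$

Suppose that no labelling and no weights give a root with positive real part. The Routh–Hurwitz inequalities $c_1\ge0$, $c_2\ge0$ and $c_1c_2\ge c_3$ then always hold. The first gives $\gamma_{kl}\ge0$. The second, with $w_2=0$ and all labellings, gives
$$\gamma_{12}\gamma_{34}=\gamma_{13}\gamma_{24}=\gamma_{14}\gamma_{23}=:\tau.$$
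Using these identities,
$$c_3=w_1w_2w_3\,(\gamma_{14}+\gamma_{12}\beta+\gamma_{34}\alpha-\tau\gamma_{23}).$$
Divide the inequality $c_1c_2\ge c_3$ by $w_2$ and let $w_2\to0$. This gives
$$w_1^2\gamma_{12}\alpha+w_3^2\gamma_{34}\beta\ge w_1w_3(\gamma_{14}-\tau\gamma_{23}).$$
Optimizing over $w_1/w_3$, we obtain, for every labelling,
$$\gamma_{14}\le\tau\gamma_{23}+2\sqrt{\tau\alpha\beta}.\tag{4.2}$$

If $\tau=0$, all the $\gamma_{kl}$ vanish, contrary to our choice of indices. If $\tau>0$, then $\gamma_{kl}=b_kb_l$, where $b_1=(\gamma_{12}\gamma_{13}/\gamma_{23})^{1/2}$ and $b_k=\gamma_{1k}/b_1$ for $k\ge2$. Inequality (4.2) becomes
$$1\le b_2^2b_3^2+2b_2b_3\sqrt{(1+b_2^2)(1+b_3^2)}.$$
In terms of $\theta_k=b_k^2/(1+b_k^2)$, this reads $1\le(\sqrt{\theta_2}+\sqrt{\theta_3})^2$. Hence $\theta_2+\theta_3\ge\frac12$. Relabelling gives $\theta_1+\theta_4\ge\frac12$.

However, the corresponding $4\times4$ block of $\Gamma$ is $\operatorname{diag}(1+b_k^2)-bb^T$. Its determinant is
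$$\Big(1-\sum_{k}\theta_k\Big)\prod_k(1+b_k^2)\le0,$$
which contradicts positive definiteness. ∎

*Proof of Theorem 4.1(ii). Sufficiency.* In an aggregation space, $\omega$ is constant on the support of each basis vector. So $\omega\mathcal V=\mathcal V$, and Proposition 3.2(ii) applies.

Let $\mathcal V$ be a fan or a pinwheel with $N\le3$. Gershgorin's theorem, applied to $\operatorname{diag}(u)^{-1}A\operatorname{diag}(u)$, shows that all eigenvalues of $A$ have real part at least $\lambda$. Thus $(A+sI,I)$ is admissible for every $s\ge0$. By Lemma 4.4 and Proposition 3.2(i), $\lambda$ is the smallest real reduced eigenvalue, and it is simple.

The only remaining case is $N=3$ with a non-real pair $z,\bar z$. Choose $\Xi$ with orthonormal columns. The Cauchy–Binet formula gives $\sum_{i<j}(x_i\times x_j)(x_i\times x_j)^T=I$. With $v^{ij}=\Xi(x_i\times x_j)$, it follows that
$$2(\operatorname{Re}z-\lambda)=\operatorname{tr}\big(\Xi^T(A-\lambda I)\Xi\big)=\sum_{i<j}\langle v^{ij},(A-\lambda I)v^{ij}\rangle.$$
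Each nonzero $v^{ij}$ vanishes at two distinct points. By Lemma 4.3, $v^{ij}/u^*=h(v^{ij}/u)$ with $h$ as in Lemma 3.1(a). Every term is therefore nonnegative, and $|z|>\lambda$.

*Necessity.* By (i), it suffices to treat a simplicial space with $N\ge4$ that is not an aggregation space. In normal form, $\Xi\ge0$ has a row with two positive entries. So $\Gamma=(\Xi^T\Xi)^{-1}$ is not diagonal. Take $M$ from Lemma 4.5.

For $\eta>0$, let $M_\eta$ be obtained by adding $\eta$ to every entry of $M$. Its Perron root $k_\eta$ tends to $0$ with $\eta$. Let $c,c^*$ be its right and left Perron vectors, scaled so that the positive vectors $u=\Xi c$ and $u^*=\Xi c^*$ have unit norm. Remark 2.2 applies to
$$L_\eta=\begin{pmatrix}k_\eta I-M_\eta&0\\0&0\end{pmatrix}+\eta\big(\langle u^*,u\rangle I-u(u^*)^T\big).$$
As $\eta\to0$, the reduced matrix $\Gamma\,\Xi^TL_\eta\Xi$ tends to $-\Gamma M$. For small $\eta$, it has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta<0$. The fitted pencil $(I+tL_\eta,I)$ has the reduced eigenvalue $1+t\zeta$, whose modulus is less than $\lambda=1$ for small $t$. ∎

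### 4.3 General pencils

*Proof of Theorem 4.1(iii).* Sufficiency follows again from Proposition 3.2(ii). Suppose that $\mathcal V$ is not an aggregation space, and let $P$ be the orthogonal projector onto it.

There are distinct vertices $x_i,x_j$ with $P_{ij}\ne0$. Otherwise the vertex rows of an orthonormal basis would be pairwise orthogonal, so $\mathcal V$ would be simplicial. In normal form, the vertex block $(\Xi^T\Xi)^{-1}$ of $P$ would be diagonal. Since $\Xi\ge0$, its columns would then have disjoint supports.

Let $s>0$. By (2.1), there are positive $u,u^*\in\mathcal V$ with $u_j=su_i$ and $u_i^*=su_j^*$. The matrix
$$Y=I-(e_i-se_j)(e_i-s^{-1}e_j)^T$$
is nonnegative, has eigenvalues $\pm1$, and satisfies $Yu=u$ and $Y^Tu^*=u^*$. The nonzero vector $P(e_i-se_j)$ is orthogonal to $u^*$. It is an eigenvector of $PY$ with eigenvalue
$$z_s=1-P_{ii}-P_{jj}+(s+s^{-1})P_{ij}.$$
Set
$$B=\delta Y+(1-\delta)\frac{u(u^*)^T}{\langle u^*,u\rangle}.$$
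This matrix is positive. Its Perron root is $1$, and its other eigenvalues are $\pm\delta$. For small $s$, the pencil $(I,B)$ has the reduced eigenvalue $1/(\delta z_s)$, which tends to $0$ with $s$. ∎

## 5. Prescribed direct and adjoint eigenvectors

In Theorem 4.1, the eigenvectors range over all positive vectors of the space. We now fix them, as is the case for a given snapshot, and refine the grid.

Let $X$ be a metric space, for instance $\Omega\times\{1,2\}$ for two energy groups. Let $u,u^*$ be positive continuous functions on $X$. Let $\mathcal V\ni u$ and $\mathcal W\ni u^*$ be $N$-dimensional spaces of continuous functions. We sample these functions on finite grids $X_\ell\subset X$ such that $\operatorname{dist}(x,X_\ell)\to0$ for every $x\in X$.

The function $\Delta$ is defined and continuous on lists of pairs of points of $X$. If it takes both signs on $X$, it does so on $X_\ell$ for all large $\ell$. The sampled spaces then have dimension $N$, and Lemma 3.3 applies.

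### 5.1 Galerkin projection

**Theorem 5.1.** *Let $\mathcal W=\mathcal V$. Suppose that $X$ has a path-connected subset $X_0$ on which $\omega$ is not constant and $\mathcal V|_{X_0}$ has dimension at least three. Then, for all large $\ell$, some admissible pencil $(A,I)$ on $X_\ell$, with eigenvectors $u,u^*$, has a reduced eigenvalue in $(0,\lambda)$.*

*Proof.* If $\omega(x)=\omega(y)$, the conditions $(v/u)[(x,y)]=0$ and $(v/u^*)[(x,y)]=0$ are equivalent, and both $u$ and $u^*$ satisfy them. Impose such conditions on $\mathcal V$ one at a time, with $x,y\in X_0$, each lowering the dimension by one. Stop when the restriction to $X_0$ has dimension three, or when no further condition is available. Call the resulting space $\mathcal V'$ and its dimension $N'$.

Complete $(1,\omega)$ to a basis of $(\mathcal V'/u)|_{X_0}$. The nonconstant basis functions map $X_0$ onto a path-connected set $K$ that is not contained in a line. Its first coordinate is $\omega$. By the stopping rule, either there are only two coordinates, or $\omega$ is injective on $K$.

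We claim that $K$ contains an injective arc whose endpoints $a,b$ have distinct first coordinates, and which passes through a point $r$ off the line $ab$. Start from any injective arc whose endpoints have distinct first coordinates. If it is not a segment, we are done. Otherwise, take $a\in K$ off its line. Follow an injective arc from $a$ until it first meets the segment, at a point $r$. Then continue along the segment to a point $b\ne r$ whose first coordinate differs from that of $a$. This proves the claim.

The evaluations at preimages of $a,b,r$ are independent on $\mathcal V'$. Complete them to a dual basis by evaluations at other points of $X$. Let $v\in\mathcal V'$ be positive at the preimage of $r$ and zero at the other $N'-1$ points. Let $T_0$ consist of the $N-N'$ pairs used above, together with a spanning tree on these zeros. Then (3.2) holds with $f=v/u$ and $g=f/\omega$.

The function $f$ is affine on $K$, vanishes at $a$ and $b$, and is positive at $r$. In both cases of the stopping rule, $(\omega,f)$ is therefore injective on $K$. For $0<c<f(r)$, let $a_c$ and $b_c$ be the first and last points of the arc at which $f=c$. They are distinct, so $\omega(a_c)\ne\omega(b_c)$.

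The position of $b_c$ along the arc is monotone in $c$. Fix a value $c$ at which it is continuous. For $c'$ near $c$, the difference
$$f(b_{c'})-f(a_c)=c'-c$$
takes both signs, whereas
$$g(b_{c'})-g(a_c)=\frac{c'}{\omega(b_{c'})}-\frac{c}{\omega(a_c)}$$
keeps a fixed nonzero sign. By (3.2), $\Delta$ takes both signs. ∎

### 5.2 Petrov–Galerkin projection

By Proposition 3.2(ii), the test space $\omega\mathcal V$ always succeeds. For analytic spaces, the converse holds from dimension four on.

**Theorem 5.2.** *Let $N\ge4$. Suppose that $X$ contains a copy $X_0$ of a connected open subset of $\mathbb R^d$, on which the functions of $\mathcal V$ and $\mathcal W$ are real-analytic, and on which no nonzero function of either space vanishes identically. If $\mathcal W\ne\omega\mathcal V$, then for all large $\ell$ some admissible pencil $(A,I)$ on $X_\ell$, with eigenvectors $u,u^*$, is not reproduced.*

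We use the local fundamental theorem of projective geometry [14]: a continuous injective map from a connected open subset of $\mathbb{RP}^2$ to $\mathbb{RP}^2$ that preserves collinearity is the restriction of a projective transformation.

*Proof.* We suppose that $\Delta$ does not take both signs, and prove that $F=G$ by induction on $n=N-1\ge3$. Write $\mathbf f=(f_1,\dots,f_n)$ and $\mathbf g=(g_1,\dots,g_n)$. By analyticity, neither map sends a nonempty open subset of $X_0$ into an affine hyperplane.

*The case $n=3$.* The analytic function
$$(x,y,\xi,\eta)\mapsto\det\big(\mathbf f(x)-\mathbf f(y),\ \partial_\xi\mathbf f(x),\ \partial_\eta\mathbf f(y)\big)$$
is not identically zero on $X_0^2\times(\mathbb R^d)^2$. Otherwise, fix $y,\eta$ with $\partial_\eta\mathbf f(y)\ne0$, and project $\mathbf f-\mathbf f(y)$ along this vector. The resulting planar map has a locally constant direction wherever it is nonzero. So $\mathbf f$ would send an open set into a plane.

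The same holds for $\mathbf g$, and we choose $(x,y,\xi,\eta)$ at which both determinants are nonzero. Consider the pairs $p=(x+s\xi,\,y+t\eta)$ for small $(s,t)$. The directions of $\mathbf f[p]$ and of $\mathbf g[p]$ are then local diffeomorphisms from the $(s,t)$-plane to the unit sphere. They define a diffeomorphism $\Psi$ from a small spherical cap $O$ onto its image, such that
$$\det(a,b,c)\,\det(\Psi a,\Psi b,\Psi c),\qquad a,b,c\in O,$$
does not take both signs.

If distinct $a,b,c$ lie on a great circle, moving $c$ to either side shows that the second determinant vanishes. So $\Psi$ preserves collinearity and is projective. After a linear change of $\mathbf g$, we may assume that $\Psi$ is the identity. Then $\Delta\ge0$.

Now let $p$ be any pair of points of $X$ with $\mathbf f[p]\ne0$. We have
$$\langle\nu,\mathbf f[p]\rangle\,\langle\nu,\mathbf g[p]\rangle\ge0$$
for all $\nu$ in the open set of nonzero normals to the great circles that meet $O$. This set meets the plane $\mathbf f[p]^\perp$ in a nonempty relatively open subset. The first factor changes sign across that subset, so the second factor vanishes on it. Hence $\mathbf g[p]=\kappa(p)\,\mathbf f[p]$ for some scalar $\kappa(p)$.

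If three points have non-collinear images under $\mathbf f$, summing around the triangle shows that its three sides have the same multiplier. Fix such a triple, with multiplier $\kappa$. Every point of $X$ forms such a triple with two of its members. Therefore $\mathbf g-\kappa\mathbf f$ is constant on $X$, and $F=G$.

*The case $n>3$.* On $X_0^{2n}$, the function $\Delta$ is a product of two nonzero analytic functions. Choose $T$ with $\Delta(T)\ne0$. For $p\in T$, set
$$F_p=\{f\in F:f[p]=0\},\qquad G_p=\{g\in G:g[p]=0\}.$$
The function $\Delta$ of these two hyperplanes is a nonzero multiple of $\Delta(p,\cdot)$. By induction, $F_p=G_p$. Two different pairs $p,p'$ of $T$ give different hyperplanes of $F$. Hence $F=F_p+F_{p'}\subset G$, and equality follows from the dimensions. ∎

## 6. Application to the two-group neutron diffusion equations

We finally show that a spurious eigenvalue occurs in a true snapshot space of the model of [2, Section 5.1]. As in the first test case of [2], the fission matrix is the identity. On a bounded connected Lipschitz domain $\Omega$, the problem reads
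$$-D\,\nabla^2\phi+\Sigma\phi=\lambda\phi,\qquad\phi\in H_0^1(\Omega)^2.$$
The training set consists of two cores:
$$\mu_1:\quad D=D_0>0,\quad\Sigma=\begin{pmatrix}5&-1\\-4&5\end{pmatrix};\qquad\qquad\mu_2:\quad D=1,\quad\Sigma=\begin{pmatrix}s&-1\\-1&s\end{pmatrix}.$$
Here $s\ge2$ is piecewise constant and not constant. Both problems are coercive and satisfy the coefficient assumptions of [2].

**Proposition 6.1.** *For $D_0$ small enough, the core $\mu_1$ is reproduced on the span of its own two snapshots, but not on the span of the snapshots of both cores. Once it has reached the latter space, the greedy algorithm [2, Algorithm 1] never stops if its tolerance is small enough. This holds whether it is driven by the eigenvalue error, the eigenvector error, or the sum or product of the residual norms.*

*Proof.* Let $(\nu,\varphi)$ be the first Dirichlet eigenpair of $-\nabla^2$, with $\|\varphi\|_{L^2}=1$. Let $\psi$ be the first eigenfunction of $-\nabla^2+s$. Then
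$$\lambda_{\mu_1}=3+D_0\nu,\qquad u_{\mu_1}=\varphi\,(1,2),\qquad u^*_{\mu_1}=\varphi\,(2,1),\qquad u_{\mu_2}=u^*_{\mu_2}=\psi\,(1,1).$$
The snapshots of $\mu_1$ span $\varphi\,\mathbb R^2$. On this space, the reduced eigenvalues of $\mu_1$ are $3+D_0\nu$ and $7+D_0\nu$.

Since $s$ is not constant, $\chi=\psi-(\psi,\varphi)_{L^2}\,\varphi$ is nonzero. It is orthogonal to $\varphi$ both in $L^2$ and for the Dirichlet form. All the snapshots together span $\varphi\,\mathbb R^2\oplus\mathbb R\,\chi(1,1)$, and the reduced problem for $\mu_1$ is block diagonal on this space. Its third eigenvalue is
$$\frac52+D_0\,\frac{\|\nabla\chi\|_{L^2}^2}{\|\chi\|_{L^2}^2}.$$
The function $\chi$ does not depend on $D_0$, so this number is less than $3$ for small $D_0$.

The reduced problem then selects this value, which is not an eigenvalue of the reference problem. The errors and both residuals at $\mu_1$ are therefore nonzero. At the symmetric core $\mu_2$, they vanish by the min–max principle. The algorithm thus selects $\mu_1$, whose snapshots are already in the space, and repeats this step indefinitely. ∎
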